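# Ledger-TD: Streaming Temporal-Difference Learning That Is Never Worse Than Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapping lets episodes that pass through a common state share information, but an inaccurate critic can make it worse than Monte Carlo estimation. We introduce Ledger-TD, a one-pass variant of TD(λ) that keeps one unfinished episode per state and charges it with whatever bootstrapping changes in the other episodes. Its mean squared error is at most that of sample-average, every-visit Monte Carlo at every state and every sample size, with no constant factor, remainder or burn-in. This holds for an arbitrary critic on every finite episodic Markov reward process, including discounted processes with cycles. It also holds against per-decision importance sampling in finite-horizon off-policy evaluation. When the critic is the algorithm's own estimate and rewards are bounded, the error attains the asymptotic variance of batch TD, which on-policy is the Cramér–Rao bound. Neither classical TD(λ) nor batch TD has the first guarantee.

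## 1 Introduction

Temporal-difference (TD) learning [18] updates a value estimate from the estimates at successor states, whereas Monte Carlo (MC) averages observed returns. TD usually learns faster in experiments. Sutton [19] listed a proof of this advantage among the main open theoretical questions of reinforcement learning. The question reappears in [20, §6.2], and a recent survey treats it as unresolved [4].

Two obstacles stand in the way. First, a streaming TD method copies early, inaccurate estimates into their predecessors. Second, refitting the entire data set removes those stale errors, but it needs a transition model and is biased when states recur.

Grünewälder and Obermayer [5] show that batch TD is the best unbiased estimator on acyclic processes. They also construct the best unbiased estimator for cyclic processes, from the full table of transition counts, and show that neither TD nor batch TD is ordered with MC in general. Cheikhi and Russo [3] determine the asymptotic advantage of batch TD.

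Among streaming methods, averaged and variance-reduced TD have optimal leading terms [13, 9]. Their guarantees are asymptotic or contain constants and remainders, so they allow MC to win at a given sample size.

**Contributions.** We ask whether a model-free streaming TD method can be at least as accurate as MC on every instance and at every sample size, while recovering the full asymptotic advantage of batch TD. The answer is yes.

1. We introduce **Ledger-TD**, which uses constant amortized time per transition and stores at most one partial episode per state.
2. We prove an exact identity for the error of any scheme that moves value between episodes at a common state (Lemma 2). It shows that Ledger-TD is never worse than MC, whatever the critic (Theorem 1). The result also covers off-policy evaluation and policy gradients.
3. We bound the remaining excess over the batch TD variance. The fraction of MC's excess that remains has no explicit dependence on the number of states (Theorem 2).
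4. We show that the only local rule that finalizes each backup immediately and is never worse than MC is MC itself (Proposition 1). Batch TD can lose by a factor proportional to the sample size (Proposition 2).

## 2 Preliminaries

### 2.1 Markov Reward Process

An episode starts at $X_0\sim\rho$ in a finite set $\mathcal S$. At $X_t=x$, a reward, discount and successor $(R_t,\Gamma_t,X_{t+1})$ are drawn from a law that depends only on $x$. The episode ends at time $L$, on reaching the terminal state $\dagger$. Returns and values are
$$G_L=0,\qquad G_t=R_t+\Gamma_tG_{t+1},\qquad V(x)=\mathbb E_xG_0,\qquad V(\dagger)=0.$$

Ordinary discounting is the case $\Gamma_t=\gamma\le1$. For off-policy data with rewards $r_t$ and importance ratios $\varrho_t$, take $R_t=\varrho_tr_t$ and $\Gamma_t=\gamma\varrho_t$. Then $G_t$ is the per-decision importance sampling return [14].

Assumption 1 (Appendix A) holds throughout. It requires i.i.d. terminating episodes, rewards of finite variance, and $\Gamma_t\le1$ unless the process is acyclic.

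Write $\xi_t=R_t+\Gamma_tV(X_{t+1})-V(X_t)$, $\sigma^2(x)=\mathbb E_x\xi_0^2$ and $\Gamma_{i:t}=\Gamma_i\cdots\Gamma_{t-1}$. For $p\in\{0,1,2\}$ and $x,y\in\mathcal S$, let
$$P_p(x,y)=\mathbb E_x[\Gamma_0^p\mathbf 1\{X_1=y\}],\qquad g_p=\sum_{t\ge0}P_p^t,\qquad H=\max_{p,x}\sum_yg_p(x,y).$$
Here $P_0$ is the transition matrix. When $\Gamma_t\le1$, $H$ is the largest expected episode length. The expected number of visits to $x$ per episode is $\mu(x)=(\rho g_0)(x)$.

### 2.2 Monte Carlo Estimation and the Efficiency Bound

Given $n$ episodes, let $N_s$ count the visits to $s$, and let $S_s^{\rm MC}$ be the sum of the returns from those visits. The every-visit estimate is $\widehat V^{\rm MC}(s)=S^{\rm MC}_s/N_s$. All estimators output $0$ when $N_s=0$. If $s$ cannot recur within an episode, this is also the first-visit estimate.

Batch TD [2] solves the Bellman equation of the empirical model. Its asymptotic variance (see [3] for $\Gamma\equiv1$) is
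$$\Sigma^\star(s)=\sum_x\frac{g_1(s,x)^2\sigma^2(x)}{\mu(x)}.\tag{1}$$
For bounded $\xi$, this is the Cramér–Rao bound when the transition laws are unknown. To see this, multiply the law at each $x$ by $1+\epsilon\,\xi\,g_1(s,x)/\mu(x)$. At $\epsilon=0$, both the derivative of $V(s)$ and the Fisher information of one episode equal $\Sigma^\star(s)$.

## 3 Ledger-TD

### 3.1 Backward Schemes

Each episode is read from its end by a *carrier*, which starts at $\dagger$ with value $v=0$. There are two operations.

- A **move** reads the carrier's preceding transition $(x,R,\Gamma)$, takes the carrier to $x$, and sets $v\leftarrow R+\Gamma v$. The new value is recorded as a *target* at $x$. If no transition remains, the move reveals this and retires the carrier.
- A **transfer** between two unretired carriers at the same $x\in\mathcal S$ replaces their values $(v,v')$ by $(v-\delta,v'+\delta)$. The resulting decrease in $v^2+v'^2$, which may be negative, is added to the *credit* $D_x$. Credits start at zero.

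The estimate is $\widehat V(s)=S_s/N_s$, where $S_s$ is the sum of the targets at $s$. Without transfers, this is MC.

**Definition 1 (Admissible scheme).** A scheme is *admissible* if:

1. each operation, including its amount $\delta$, is chosen from what has been read so far and from information independent of the episodes;
2. at most one transfer occurs between consecutive moves, and every carrier eventually retires;
3. every credit is nonnegative at all times.

### 3.2 Analyzing the Classical Alternatives

An *immediate rule* reads one episode at a time. A state that has received targets $T_1,\dots,T_k$ sends the carrier on with value $F_k(T_1,\dots,T_k)$. It estimates its own value by an affine function $\Psi_k(T_1,\dots,T_k)$. The same measurable maps are used at all states. On acyclic processes this includes TD(λ) with any initial value, any count-based step sizes, and any choice of λ based on the state's own targets.

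**Proposition 1 (Immediate rules).** *Suppose an immediate rule has mean squared error at most that of MC for every process, state and $n$. Then $\Psi_k$ is the sample mean and $F_k(t_1,\dots,t_k)=t_k$ Lebesgue-almost everywhere.*

**Proposition 2 (Batch TD).** *For every $n$ there is a process with rewards in $[0,1]$ and $\gamma=1/2$ at whose start state batch TD has mean squared error at least $1/4608$, while MC has at most $1/n$.*

### 3.3 The Four Steps of Ledger-TD

Each visited state $x$ stores a running count and sum of its targets, a critic value $c$, a rate $\eta$ and a cap $\theta\ge0$. It also stores one *parked* carrier, whose value we write as $c+d$. When an episode arrives, its carrier becomes active and the following loop runs.

**Step 1: Backup.** Move the active carrier. If it retires, wait for the next episode. Otherwise let $x$ be its state and $T$ its value, and update the count and sum at $x$. Go to Step 2 if the count is a power of two, and to Step 3 otherwise.

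**Step 2: Parking.** Let the count be $2^j$, $j\ge0$. Open *epoch* $j$ at $x$ by refreshing $c$ and setting
$$\eta=2^{-j/3},\qquad d=T-c,\qquad\theta=|d|.$$
Park the active carrier. The previously parked carrier becomes active, keeps its value, and continues with Step 1. If there is none, wait for the next episode.

**Step 3: Bootstrapping.** Put $u=T-c$. Choose the smallest $\lambda\in[0,1]$ such that
$$\bigl(d+(1-\lambda)u\bigr)^2\le\theta^2+\eta(1-\lambda)u^2.\tag{2}$$
Transfer $(1-\lambda)u$ from the active carrier to the parked one, so that $d\leftarrow d+(1-\lambda)u$. Set $\theta^2$ to the right side of (2). The active carrier continues with Step 1, with value
$$(1-\lambda)c+\lambda T.$$

**Step 4: Read-out.** To report estimates after any episode, copy the tables. On the copy, move all parked carriers until they retire, with no transfers.

Since $|d|\le\theta$ is preserved, $\lambda=1$ is always feasible. Steps 1 and 3 form the usual λ-return recursion, with a λ that depends on the data.

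**Remark 1 (The critic).** The *default critic* sets $c$ to the running mean of the targets at $x$. Theorem 1 allows any $c$ computed from transitions already read and from independent information, such as a pretrained or misspecified network.

| Method | Stored per state | Never worse than MC? | Asymptotic variance |
|---|---|---|---|
| TD(λ), λ < 1 | $O(1)$ numbers | No (Proposition 1) | Depends on step sizes |
| Batch TD | Up to $O(\lvert\mathcal S\rvert)$ numbers | No (Proposition 2) | $\Sigma^\star$ |
| Ledger-TD | $O(1)$ numbers and one partial episode | Yes (Theorem 1) | $\Sigma^\star$ (Theorem 2) |

## 4 Theoretical Analysis

### 4.1 Time Reversal

Let $\omega_{i:t}$ be the part of an episode from $X_i$ to $X_t$, including rewards and discounts. Define the *prefix law* at $x$ by
$$\nu_x(\cdot)=\frac1{\mu(x)}\sum_{t\ge0}\mathbb P(\omega_{0:t}\in\cdot,\ X_t=x).$$
Under $\nu_x$, the letter $t$ denotes the random length of the prefix. Let $\mathcal F_\tau$ be the scheme's information after $\tau$ operations.

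**Lemma 1 (Unread prefixes).** *For an admissible scheme, the unread parts of the episodes are independent given $\mathcal F_\tau$. An unretired carrier at $x\in\mathcal S$ has prefix law $\nu_x$, and an untouched episode has its original law. Moreover, for $F\ge0$,*
$$\mathbb E_{\nu_y}\sum_{i<t}\mathbf 1\{X_i=x\}F(\omega_{i:t})=\frac{\mu(x)}{\mu(y)}\,\mathbb E_x\sum_{t\ge1}\mathbf 1\{X_t=y\}F(\omega_{0:t}).\tag{3}$$

### 4.2 The Transfer Identity

The denominator $N_s$ is random and, on cyclic processes, correlated with the targets. We handle it by exponential tilting. Fix $s$ and $z\ge0$, and let $\mathbb E^z$ be expectation under the law with density proportional to $e^{-zN_s}$. Let $\nu_x^z$ be $\nu_x$ tilted by $\exp(-z\,\#\{i<t:X_i=s\})$. For $w\in\mathbb R^{\mathcal S}$, put
$$A_w=\sum_{i<t}w(X_i)\Gamma_{i:t},\qquad\kappa_w^z(x)=\operatorname{Var}_{\nu_x^z}(A_w).$$
Thus $A_w$ is the effect of a carrier's present value on $w^\top S$ if it makes no further transfers.

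**Lemma 2 (Transfer identity).** *Consider an admissible scheme with final credits $D_x$, and let $W$ be an affine function of the counts $(N_x)$. Then $\mathbb E^zS=\mathbb E^zS^{\rm MC}$, and*
$$\mathbb E^z(w^\top S-W)^2=\mathbb E^z(w^\top S^{\rm MC}-W)^2-\sum_x\kappa_w^z(x)\,\mathbb E^zD_x.\tag{4}$$
*In addition, the targets $T$ recorded at any state $x$ satisfy*
$$\mathbb E\sum_T(T-V(x))^2\le n\mu(x)\operatorname{Var}_x(G_0).\tag{5}$$

The coefficients $\kappa_w^z(x)$ are unknown, but they are nonnegative and do not change over time. It therefore suffices to keep each credit nonnegative, which the algorithm can check from the data.

### 4.3 Main Result: Dominance at Every Sample Size

**Theorem 1 (Dominance).** *Ledger-TD is admissible for every critic allowed by Remark 1. Every admissible scheme satisfies the following for all $n\ge1$.*

*(a) At every state $s$, $\mathbb E\widehat V(s)=\mathbb E\widehat V^{\rm MC}(s)$ and*
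$$\mathbb E\bigl(\widehat V(s)-V(s)\bigr)^2\le\mathbb E\bigl(\widehat V^{\rm MC}(s)-V(s)\bigr)^2.$$

*(b) For any fixed baseline $B\in\mathbb R^{\mathcal S}$, the vector $(S_x-B(x)N_x)_x$ has the same mean as its MC counterpart. Its covariance matrix is no larger in the positive semidefinite order.*

If the states are state–action pairs, undiscounted REINFORCE [24] is a fixed linear function of the MC vector in (b). Replacing its returns by Ledger-TD targets therefore keeps the gradient estimate unbiased and cannot increase its variance, however wrong the critic is.

### 4.4 Quantifying the Gain

Let $Z_s=S_s-N_sV(s)=N_s(\widehat V(s)-V(s))$. Write $\kappa_s$ for $\kappa_w^0$ when $w$ is the indicator of $s$.

**Theorem 2 (Efficiency).** *MC satisfies*
$$\frac1n\mathbb E(Z_s^{\rm MC})^2=\mu(s)^2\Sigma^\star(s)+\sum_x\mu(x)\kappa_s(x)\,\sigma^2(x).\tag{6}$$
*Suppose $|\xi_t|\le b$. There is a universal constant $C$ such that Ledger-TD with the default critic satisfies, for all $n$ and $s$,*
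$$\frac1n\mathbb EZ_s^2\le\mu(s)^2\Sigma^\star(s)+\sum_x\mu(x)\kappa_s(x)\min\{\sigma^2(x),\varepsilon_n\},\tag{7}$$
*where*
$$\varepsilon_n=\frac{Cb^2H^3\log(2+nH)}{(n\min_x\mu(x))^{1/3}}.$$
*Consequently, for each fixed process,*
$$n\,\mathbb E\bigl(\widehat V(s)-V(s)\bigr)^2\le\Sigma^\star(s)+O(n^{-1/3}\log n).\tag{8}$$

The algorithm does not need to know $n$, $b$, $H$ or $\mu$. Two examples show the size of the gain.

- Suppose $K$ equally likely start states lead to one state with a fair $\pm1$ reward. At a start state, MC has asymptotic variance $K$, while $\Sigma^\star=1$.
- Take an off-policy chain of length $h$ with final reward $1$ and ratios uniform on $\{0,2\}$. Importance sampling has variance $2^h-1$ per episode, while $\Sigma^\star=h$.

### 4.5 Computational Complexity

**Proposition 3 (Cost).** *Ledger-TD uses $O(1)$ amortized arithmetic operations and square roots per transition. Between episodes it stores $O(1)$ numbers and at most one episode prefix per state. A read-out takes time linear in this storage.*

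Each transition is read once by the loop and then discarded, and (2) is a scalar quadratic inequality. For episodes of length at most $h$, the storage is $O(|\mathcal S|h)$ regardless of $n$.

## 5 Limitations

- **Baseline.** At states that can recur, the finite-sample comparison is with every-visit MC. Against first-visit MC we obtain only an asymptotic comparison. If $\alpha$ is the probability of visiting $s$, then $\mu(x)\ge\alpha g_0(s,x)$ and $g_1(s,x)^2\le g_0(s,x)g_2(s,x)$. Hence $\Sigma^\star(s)\le\operatorname{Var}_s(G_0)/\alpha$, the first-visit variance.
- **Sampling.** Episodes are i.i.d., and transfers require identical states. Changing policies and a single continuing trajectory are not covered.
- **Constants.** We do not claim that the exponent $1/3$ is optimal. Off-policy, $H$ can be exponential in the horizon, and methods that further exploit the known policies can improve on $\Sigma^\star$.

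## 6 Related Work

**TD versus Monte Carlo.** Singh and Sutton [17] compare the two MC estimators. Singh and Dayan [16] compute error curves for given processes, and Kearns and Singh [8] bound the bias and variance of phased TD. The closest results are [5] and [3], whose optimal estimators use the full transition counts.

**Off-policy evaluation.** Doubly robust estimators [6] are unbiased for any fixed critic, but a poor critic can raise their variance. Kallus and Uehara [7] match or beat importance sampling asymptotically. Marginalized importance sampling [26] attains the leading term (1) by estimating a transition model. Liu et al. [11] show that marginalizing the weights need not reduce variance. Theorem 1 gives an exact finite-sample comparison.

**Techniques.** Backward replay [10], adaptive choices of λ [21, 23] and time reversal of killed chains [12] are established tools. Storing a discrepancy for later repayment resembles error feedback [15], and spending only accumulated credit resembles conservative bandits [25]. Bounding a predecessor's error by a successor's past outputs, each used once, as we do in (12), is also the accounting of Tran et al. [22] for graph search.

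## 7 Conclusion

In tabular episodic prediction, bootstrapping need not cost anything relative to every-visit Monte Carlo. Deferring one episode per state gives dominance at every sample size together with the asymptotic accuracy of batch TD. It remains open whether both are possible with $O(1)$ numbers per state, or against first-visit MC at recurrent states.

## Appendix A: Standing Assumptions

**Assumption 1.**

1. Episodes are i.i.d., every state is reachable from the start, and $\dagger$ is reachable from every state.
2. Rewards have finite second moments.
3. Either $0\le\Gamma_t\le1$, or the process is acyclic and $\Gamma_t$ is nonnegative and bounded.

Episode lengths then have geometric tails, and $H<\infty$. Also $G_i-V(X_i)=\sum_{t\ge i}\Gamma_{i:t}\xi_t$ is a sum of martingale differences, so $\operatorname{Var}_x(G_0)=\sum_yg_2(x,y)\sigma^2(y)$.

Let $M$ count the visits of one episode to $x$. Let $\alpha$ be the probability of reaching $x$, and $\beta$ that of returning to it. Then $\mathbb P(M\ge k)=\alpha\beta^{k-1}$, $\mu(x)=\alpha/(1-\beta)$ and $1/(1-\beta)=g_0(x,x)\le H$. Therefore
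$$\mathbb EM^2\le2\mu(x)H,\qquad\mathbb EM^3\le6\mu(x)H^2.\tag{9}$$

## Appendix B: Detailed Proofs

### B.1 Proof of Proposition 1

For $n$ i.i.d. $\mathcal N(v,1)$ observations, no estimator of $v$ has squared-error risk at most $1/n$ for all $v$ and smaller for some $v$ [1]. Hence an estimator with risk at most $1/n$ for all $v$ equals the sample mean almost everywhere. Otherwise the midpoint of the two would have smaller risk, by strict convexity.

Consider $s\to x\to\dagger$ with $\Gamma\equiv1$, first reward $0$ and second reward $\mathcal N(v,1)$. MC has risk $1/n$ at both states. The comparison at $x$ forces the affine map $\Psi_n$ to be the mean. The comparison at $s$ then forces
$$\sum_{k\le n}F_k(t_1,\dots,t_k)=\sum_{k\le n}t_k$$
almost everywhere. Subtracting the identities for $n$ and $n-1$ proves the claim. ∎

### B.2 Proof of Proposition 2

We replicate a discounted self-loop, whose bias was observed in [5]. The start state $s$ moves, with reward $0$, to one of $n^2$ states chosen uniformly. Each of these pays $1$ per step and either repeats or terminates, with probability $1/2$ each.

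Let $M_k$ be the number of steps that episode $k$ spends in its loop. Its return from $s$ is $1-2^{-M_k}\in[0,1]$, so MC has error at most $1/n$.

With probability at least $1/2$, independently of the $M_k$, all episodes choose different loops. The empirical value of the $k$-th chosen loop then solves $v=1+\frac{M_k-1}{2M_k}v$. Batch TD therefore estimates $V(s)$ by $\frac1n\sum_kM_k/(M_k+1)$.

Each summand falls short of the corresponding return by $1/(M_k+1)-2^{-M_k}\ge0$. The shortfall is $1/12$ when $M_k=2$, which has probability $1/4$. The conditional bias is thus at least $1/48$ in magnitude, and the mean squared error is at least $\frac12\cdot48^{-2}$. ∎

### B.3 Proof of Lemma 1

Let $\mathcal A$ be a set of finite paths ending at $x$, and let $\mathcal B$ be a set of $j$-step paths from $x$ to $\dagger$. Summing the Markov property over the prefix length gives
$$\mathbb P(L\ge j,\ \omega_{0:L-j}\in\mathcal A,\ \omega_{L-j:L}\in\mathcal B)=\mu(x)\,\nu_x(\mathcal A)\,\mathbb P_x(\mathcal B).$$
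So, given the last $j$ transitions of an episode, the rest has law $\nu_x$.

Now fix the number of transitions read from each episode and the set of retired carriers. Whether the scheme is in this configuration after $\tau$ operations is determined by the suffixes read, the retired episodes and the independent information. Since episodes are independent, the first claim follows. It extends to stopping times by conditioning on their value.

Identity (3) is the Markov property at time $i$, summed over $i$. ∎

### B.4 Proof of Lemma 2

**Integrability.** Let $\mathcal E$ be the sum of all credits and all squared carrier values, where retired carriers keep their last value. Transfers preserve $\mathcal E$, and every summand is nonnegative.

If $\Gamma\le1$, a move increases $\sqrt{\mathcal E}$ by at most $|R|$. All values are then bounded by $\Lambda=\sum|R|$, summed over the data. In the acyclic case there are at most $n|\mathcal S|$ transitions, and the same bound holds up to a deterministic factor.

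Hence every sum of absolute increments below is at most $1+\Lambda^2$ times a polynomial in the total number of transitions. This is integrable, because lengths have geometric tails and rewards have bounded second moments given the state sequence. The tilted density is bounded, so we may exchange sums and expectations under $\mathbb E^z$ too.

**One transfer.** Let $S^{(\tau)}$ be the final vector of sums if no transfers are made after operation $\tau$. Then $S^{(0)}=S^{\rm MC}$, and $S^{(\tau)}=S$ for large $\tau$. A move leaves $S^{(\tau)}$ unchanged.

The tilt factorizes over episodes, and over their read and unread parts. So the first claim of Lemma 1 holds under $\mathbb E^z$, with $\nu_x^z$ in place of $\nu_x$.

Suppose operation $\tau$ transfers $\delta$ at $x$ from a carrier with value $v$ to one with value $v'$. Condition on $\mathcal F_{\tau-1}$. Let $A,A'$ be the values of $A_w$ on the two prefixes. They are i.i.d. with variance $\kappa=\kappa_w^z(x)$, and
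$$w^\top S^{(\tau)}-w^\top S^{(\tau-1)}=\delta(A'-A).$$
This has mean zero. Summing over $\tau$ proves equality of the means.

Next write
$$w^\top S^{(\tau-1)}-W=Av+A'v'+U.$$
The term $U$ collects the targets already recorded, the other carriers' contributions, the rewards on the two prefixes, and $-W$. It is unchanged when the two prefixes are swapped, whereas $A'-A$ changes sign. Thus $(A'-A)U$ has conditional mean zero.

Since $(A'-A)A'$ and $(A'-A)A$ have conditional means $\kappa$ and $-\kappa$, the conditional expected change in the square is
$$\kappa\bigl[2\delta(v'-v)+2\delta^2\bigr]=\kappa\bigl[(v-\delta)^2+(v'+\delta)^2-v^2-v'^2\bigr].$$
This is $-\kappa$ times the increment of $D_x$. Summing over $\tau$ gives (4).

**Squared targets.** Take $z=0$ and apply the same interpolation to $\sum_T(T-V(x))^2$. The expected future contribution of a carrier at $y$ is a quadratic polynomial in its value. The coefficients depend only on $(x,y)$, and the leading coefficient $q(y)$ is nonnegative.

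A transfer preserves the sum of the two values, so the total expected change is $-\sum_yq(y)\mathbb ED_y\le0$. For MC the expectation is $n\mu(x)\operatorname{Var}_x(G_0)$. This proves (5). ∎

### B.5 Proof of Theorem 1

Number the visits in an epoch $i=0,\dots,r$, where visit $0$ opens it. Put $u_i=T_i-c$, and let $d_i,\theta_i$ be the values after visit $i$. For $i\ge1$ put $f_i=1-\lambda_i$ and $\delta_i=f_iu_i$.

The carriers leave the state with values $Y_i=T_i-\delta_i$ for $i\ge1$, and $Y_0=c+d_r$. Define
$$\vartheta_i=\max\{\theta_i,\eta^2\},\qquad\phi_i=d_i/\vartheta_i\in[-1,1].$$

**Lemma 3 (One epoch).** *For any $c$ and any sequence of targets:*

*(a) the credit gained is at least $(1-\eta)\sum_{i\ge1}\delta_i^2$, and $d_r^2\le\theta_r^2\le\sum_{i\ge0}u_i^2$;*

*(b) $\sum_{i\ge0}|Y_i-c|\le\sum_{i\ge0}\phi_iu_i+2r\eta+\theta_r$;*

*(c) $\sum_{i\ge1}(\phi_i-\phi_{i-1})^2\le(8/\eta)\log(1+\theta_r^2/\eta^4)$.*

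*Proof.* (a) By (2), $d_r^2\le\theta_r^2=u_0^2+\eta\sum_{i\ge1}f_iu_i^2$, which gives the second claim. A transfer earns the same credit if $c$ is subtracted from both values. So the credit gained is
$$\sum_{i\ge1}f_i(2-f_i)u_i^2+u_0^2-d_r^2\ge(1-\eta)\sum_{i\ge1}f_iu_i^2\ge(1-\eta)\sum_{i\ge1}\delta_i^2.$$

(b) For $i\ge1$ put $o_i=Y_i-c=u_i-\delta_i$, and suppose $o_i\ne0$. Then $f_i<1$. The function
$$f\mapsto(d_{i-1}+fu_i)^2-\theta_{i-1}^2-\eta fu_i^2$$
vanishes at $f_i$ and is positive just to its right, so its derivative at $f_i$ is nonnegative. Hence $|d_i|=\theta_i$ and $2d_iu_i\ge\eta u_i^2$.

In particular, $\phi_io_i\ge0$. If $\theta_i\ge\eta^2$, then $\phi_io_i=|o_i|$. Otherwise $|o_i|\le|u_i|\le2\theta_i/\eta\le2\eta$. In all cases,
$$|o_i|\le\phi_i(u_i-\delta_i)+2\eta.$$
Set $d_{-1}=0$ and $\delta_0=u_0$. Since $\vartheta_i$ is nondecreasing,
$$\sum_{i\ge0}\phi_i\delta_i\ge\sum_{i\ge0}\frac{d_i^2-d_{i-1}^2}{2\vartheta_i}\ge0.$$
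Combining these bounds with $|Y_0-c|\le\theta_r$ proves (b).

(c) We have
$$\phi_i-\phi_{i-1}=\frac{\delta_i-\phi_{i-1}(\vartheta_i-\vartheta_{i-1})}{\vartheta_i}.$$
Let $\Delta_i=\theta_i^2-\theta_{i-1}^2$. Then $\delta_i^2\le\Delta_i/\eta$ and $(\vartheta_i-\vartheta_{i-1})^2\le\Delta_i$. Therefore
$$(\phi_i-\phi_{i-1})^2\le\frac8\eta\,\frac{\Delta_i}{\theta_i^2+\eta^4}\le\frac8\eta\log\frac{\theta_i^2+\eta^4}{\theta_{i-1}^2+\eta^4},$$
and the sum telescopes. ∎

*Proof of Theorem 1.* Lemma 3(a), applied to each initial segment of each epoch, shows that credits stay nonnegative. The other conditions of Definition 1 hold by construction. In particular, Steps 2 and 3 do not check whether a carrier has transitions left.

On $\{N_s\ge1\}$,
$$N_s^{-1}=\int_0^\infty e^{-zN_s}\,dz,\qquad N_s^{-2}=\int_0^\infty ze^{-zN_s}\,dz.$$
Both $S_s$ and $Z_s$ vanish when $N_s=0$. Hence
$$\mathbb E\widehat V(s)=\int_0^\infty\mathbb E[e^{-zN_s}S_s]\,dz,$$
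$$\mathbb E(\widehat V(s)-V(s))^2=V(s)^2\,\mathbb P(N_s=0)+\int_0^\infty z\,\mathbb E[e^{-zN_s}Z_s^2]\,dz.$$
By Lemma 2, the first integrand equals that of MC, and the second is at most that of MC. This proves (a).

For (b), apply (4) with $z=0$ and arbitrary $w$. Take $W$ to be $\sum_xw(x)B(x)N_x$ plus the constant that centers both sides. ∎

### B.6 Proof of Theorem 2

**Reduction to the credits.** One episode contributes
$$\sum_t\Bigl(\sum_{i\le t}\mathbf 1\{X_i=s\}\Gamma_{i:t}\Bigr)\xi_t$$
to $Z_s^{\rm MC}$. The summands are martingale differences. Under $\nu_x$, the inner sum has variance $\kappa_s(x)$ and, by (3), mean $\mu(s)g_1(s,x)/\mu(x)$. This gives (6).

By (4) and $D_x\ge0$, inequality (7) follows once we show
$$\mathbb ED_x\ge n\mu(x)\bigl(\sigma^2(x)-\varepsilon_n\bigr).\tag{10}$$
The case $b=0$ is trivial. The algorithm commutes with scaling the rewards, so take $b=1$.

Put $n_x=n\mu(x)\le nH$, $m=\min_xn_x$ and $\ell=\log(2+nH)$. We may assume $m\ge1$, since otherwise $\varepsilon_n\ge\sigma^2(x)$. The symbol $\lesssim$ hides universal constants.

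Call a visit *streamed* if it is recorded before the read-out, and write $\sum_{(x)}$ for a sum over the streamed visits to $x$. At such a visit, let $e=Y-V(x)$ be the error of the value with which the carrier eventually leaves. Let $e'$ be the corresponding error at the carrier's previous visit, with $e'=0$ if it came from $\dagger$. Then
$$T-V(x)=\xi+\Gamma e'.\tag{11}$$
We will show that $\bar e(x)=\mathbb E\sum_{(x)}|e|/n_x$ is small.

**Step 1: Flows between states.** Each streamed visit to $y$ is followed by exactly one move of its carrier. When that move is chosen, $e$ is known and the prefix has law $\nu_y$. By (3), the discount times the indicator of landing at $x$ has conditional mean $n_xP_1(x,y)/n_y$. Hence
$$\mathbb E\sum_{(x)}\Gamma|e'|\le n_x(P_1\bar e)(x).\tag{12}$$

The number $J_y$ of epochs at $y$ is at most $\log_2(2N_y+1)$. Since $v\mapsto\log^2(3+v)$ is concave on $[0,\infty)$, we have $\mathbb EJ_y^2\lesssim\ell^2$.

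Call a visit *late* if its carrier was parked at an earlier visit. All read-out visits are late. By (3), a carrier parked at $y$ makes at most $n_xg_0(x,y)/n_y$ further visits to $x$ in expectation. Thus
$$\mathbb E\,\#\{\text{late visits to }x\}\lesssim n_xH\ell/m.\tag{13}$$

**Step 2: Size of parked values.** Let $I_x=\sum_{(x)}(T-V(x))^2$. By (5), $\mathbb EI_x\le n_xH$.

The critic $c_j$ of epoch $j$ is the mean of the first $2^j$ targets, so $2^j(c_j-V(x))^2\le I_x$. The epoch has at most $2^j$ visits, so $\sum_iu_i^2\le4I_x$. By Lemma 3(a), at all times,
$$\theta\le2\sqrt{I_x},\qquad|c+d-V(x)|\le3\sqrt{I_x}.\tag{14}$$

**Step 3: Accuracy of the critic.** Use the strong Markov property at the successive visits to $x$, followed by Minkowski's inequality. The contribution of one episode to $Z_x^{\rm MC}$ has mean zero and $L^2$ norm at most
$$\sum_{k\ge1}\sqrt{\alpha\beta^{k-1}H}\le\frac{2\sqrt{\alpha H}}{1-\beta},$$
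with $\alpha,\beta$ as in Appendix A. Therefore $\mathbb E(Z_x^{\rm MC})^2\le4n_xH^2$.

Fix $j$. Let $\tau$ be the operation that records the $2^j$-th streamed visit to $x$, or the last operation before the read-out if there is no such visit. The scheme that makes no transfers after $\tau$ is admissible. By (4), its error sum $Z_x^{(\tau)}$ satisfies $\mathbb E|Z_x^{(\tau)}|\le2H\sqrt{n_x}$.

If epoch $j$ opens, then $\mathbb E[Z_x^{(\tau)}\mid\mathcal F_\tau]$ equals $2^j(c_j-V(x))$ plus the expected future contributions of the unretired carriers. Untouched carriers contribute zero. A carrier at $y$ with value $v$ contributes
$$\mathbb E_{\nu_y}\sum_{i<t}\mathbf 1\{X_i=x\}\Bigl[\sum_{l=i}^{t-1}\Gamma_{i:l}\xi_l+\Gamma_{i:t}(v-V(y))\Bigr].$$
By (3) and $|\xi|\le1$, its absolute value is at most
$$\frac{n_x}{n_y}\Bigl[(g_1g_0)(x,y)+g_1(x,y)\,|v-V(y)|\Bigr],$$
where $g_1g_0$ is the matrix product.

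At time $\tau$, each state $y$ holds at most two unretired carriers, one parked and one active. Each has $|v-V(y)|\le3\sqrt{I_y}$, and $\mathbb E\sqrt{I_y}\le\sqrt{n_yH}$. Summing over $y$ gives
$$\mathbb E\bigl[2^j|c_j-V(x)|;\ \text{epoch }j\text{ opens}\bigr]\lesssim n_xH^2/\sqrt m.$$

We use this for the $O(\ell)$ indices with $2^j\le n_x^2$. For larger $j$, note that $\mathbb EN_x^2\le3n_x^2H$ by (9). The Cauchy–Schwarz and Markov inequalities bound the same expectation by
$$\mathbb E\bigl[\sqrt{2^jI_x};\ N_x\ge2^j\bigr]\le\sqrt3\,Hn_x^{3/2}2^{-j/2}.$$
These terms sum to $O(H\sqrt{n_x})$. Hence
$$\mathbb E\sum_{(x)}|c-V(x)|\lesssim n_xH^2\ell/\sqrt m.\tag{15}$$

**Step 4: Cancellation of noise.** Concatenate the sequences $\phi_i$ of all epochs at $x$, starting from an initial value $0$. Let $Q_x$ be the sum of the squared increments. The opening of an epoch contributes at most $4$. Lemma 3(c) and (14) give
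$$Q_x\lesssim N_x^{1/3}\bigl[\log(3+I_x)+\log(3+N_x)\bigr].$$
By the Cauchy–Schwarz and Jensen inequalities, $\mathbb EQ_x\lesssim n_x^{1/3}\ell$.

Let $\bar\phi_k$ be the latest value of this sequence when episode $k$ arrives. It depends only on earlier episodes. Summing over all $M_k$ visits of episode $k$ to $x$, we therefore have $\mathbb E[\bar\phi_k\sum\xi]=0$.

The visits of episode $k$ that are not late are consecutive in the sequence and directly follow $\bar\phi_k$. Let $Q_{x,k}$ be their share of $Q_x$. At each of them, $|\phi-\bar\phi_k|\le\sqrt{M_kQ_{x,k}}$. Using (9), (13) and $\sum_kQ_{x,k}\le Q_x$,
$$\begin{aligned}\mathbb E\sum_{(x)}\phi\,\xi&\le\mathbb E\sum_kM_k^{3/2}Q_{x,k}^{1/2}+2\,\mathbb E\,\#\{\text{late visits to }x\}\\&\lesssim\sqrt{n_xH^2\,\mathbb EQ_x}+n_xH\ell/m\ \lesssim\ n_xH\ell\,m^{-1/3}.\end{aligned}\tag{16}$$

**Step 5: A Bellman inequality for the errors.** By (11), $u=\xi+\Gamma e'+V(x)-c$. Substitute this in Lemma 3(b), use $|\phi|\le1$ and (14), and sum over epochs:
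$$\sum_{(x)}|e|\le\sum_{(x)}\Gamma|e'|+\sum_{(x)}\phi\,\xi+2\sum_{(x)}\bigl(|c-V(x)|+\eta\bigr)+2J_x\sqrt{I_x}.$$
Here $\sum_{(x)}\eta\lesssim N_x^{2/3}$ and $\mathbb E[J_x\sqrt{I_x}]\lesssim\ell\sqrt{n_xH}$. With (12), (15) and (16), this yields
$$\bar e\le P_1\bar e+\zeta\mathbf 1,\qquad\zeta\lesssim H^2\ell\,m^{-1/3}.$$
The vector $\bar e$ is finite and $P_1^t\to0$, so iterating gives $\bar e\le\zeta g_1\mathbf 1$. Since $P_1g_1\le g_1$ entrywise,
$$\bar e(x)\le\zeta H,\qquad(P_1\bar e)(x)\le\zeta H.\tag{17}$$

**Step 6: The credit earned.** At a visit handled by the bootstrapping step, the amount transferred is $\delta=T-Y=\xi+\Gamma e'-e$. Since $|\xi|\le1$,
$$(1-\eta)\delta^2\ge\xi^2-\eta-2\Gamma|e'|-2|e|.$$
Every other visit opens an epoch or is late. The sum of $\xi^2$ over all visits to $x$ has mean $n_x\sigma^2(x)$. Lemma 3(a), together with (12), (13) and (17), now gives
$$n_x\sigma^2(x)-\mathbb ED_x\lesssim n_xH^3\ell\,m^{-1/3}.$$
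This proves (10), and hence (7).

**Step 7: The random denominator.** Fix the process. For $n\ge2$ put $a=n^{-1/3}$ and $\mathcal B=\{N_s<(1-a)n_s\}$. By (7),
$$n\,\mathbb E\bigl[(\widehat V(s)-V(s))^2;\mathcal B^c\bigr]\le\frac{n\,\mathbb EZ_s^2}{(1-a)^2n_s^2}\le\Sigma^\star(s)+O(n^{-1/3}\log n).$$

On $\mathcal B$, the squared error is at most $Z_s^2+V(s)^2\mathbf 1\{N_s=0\}$, and $\mathbb P(N_s=0)$ decays exponentially. Take $z=a/(2H)$. By (4),
$$\mathbb E[Z_s^2;\mathcal B]\le e^{z(1-a)n_s}\,\mathbb E\bigl[e^{-zN_s}(Z_s^{\rm MC})^2\bigr].$$
Bound $(Z_s^{\rm MC})^2$ by $n$ times the sum of the squared episode contributions. By (9), the number $M$ of visits of one episode to $s$ satisfies $\mathbb Ee^{-zM}\le\exp(-z\mu(s)+z^2\mu(s)H)$. Independence of the episodes then gives
$$\mathbb E[Z_s^2;\mathcal B]=O\bigl(n^2e^{-a^2n_s/(4H)}\bigr).$$
This decays faster than any power of $n$, which proves (8). ∎
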